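\documentclass{article}
\usepackage{fullpage,appendix,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\newcommand{\R}{\mathbb R}
\newcommand{\CH}{\mathcal H}
\newcommand{\CN}{\mathcal N}
\newcommand{\CX}{\mathcal X}
\newcommand{\CY}{\mathcal Y}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\lev}{lev}
\newcommand{\LT}{L^{\mathrm{Trans}}}
\newcommand{\defn}[1]{\textbf{#1}}

\title{Occam's Razor and Optimal Realizable Learning}
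\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Occam's razor tells a learner to rank its hypotheses before seeing any labels and to adopt the first one that fits. Asilis, Devic, Dughmi, Sharan and Teng showed that a ranking computed from unlabeled data is nearly minimax optimal for multiclass classification, and asked what regularization can do beyond classification.

We answer this question in the realizable case. For every metric loss, every label space and every hypothesis class, some deterministic ranking that depends only on the unlabeled points attains the optimal transductive error up to a universal constant. This covers all of real-valued regression. A symmetric loss admits such a theorem if and only if it satisfies a relaxed triangle inequality. Over finite label sets, \emph{every} learner is matched by a ranking within a factor of 2 on \emph{every} instance.

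We then show that a learner who knows the marginal distribution never needs to revise its ranking. For every class of DS dimension $d$ over finitely many labels, and every marginal, there is a single sequence $h_1,h_2,\ldots$ in the class such that returning its first consistent member has sample complexity $O((d+\log(1/\delta))/\epsilon)$. In particular, learning by enumeration attains the optimal PAC bound for every VC class.
\end{abstract}

\section{Introduction}

One of the oldest prescriptions for learning is to decide in advance which explanations are simplest, and then to adopt the simplest one that fits the data. In learning theory it appears as Occam's razor, as identification by enumeration, and as structural risk minimization (SRM). The general-purpose learners known to be \emph{optimal} look quite different. They take majority votes over subsamples, or they orient one-inclusion graphs, and neither operation expresses an evident preference among hypotheses.

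\citet{ADDST24a} connected the two pictures for multiclass classification. Given the unlabeled training and test points, they rank the hypotheses so that the first consistent one has at most twice the optimal transductive error. Their theorem leaves two gaps.

First, it is tied to the 0-1 loss. The ranking is obtained by repeatedly removing a vertex of low degree from the one-inclusion graph. In regression a hypothesis can have nearly identical neighbors in every direction, so an easy problem may have no such vertex. They leave regularization beyond classification as an open direction. Second, their ranking is recomputed for each sample and each test point, whereas Occam's razor is ordinarily understood to keep one notion of simplicity as data accumulates. We are led to the following question.

\begin{quote}
\emph{Is anything lost by learning with a preference order over hypotheses that is chosen from unlabeled data alone?}
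\end{quote}

\paragraph{Contributions.}
We show that in realizable learning only constant factors are lost.
\begin{enumerate}
\item \emph{Every metric loss.} For an arbitrary class over an arbitrary metric label space, some ranking attains the optimal transductive error up to a factor of 5 (Theorem~\ref{thm:general} and Corollary~\ref{cor:minimax}). For losses in $[0,1]$ the factor is 2, up to an additive $3/n$. The ranking sees the unlabeled points but is not told which is the test point. The result extends to losses with a relaxed triangle inequality, such as the squared loss, and to no other symmetric losses.
\item \emph{Every learner, on every instance.} Over finite label sets, any learner is matched by a ranking within a factor of 2 on each instance separately (Theorem~\ref{thm:finite}). Thus every distribution-dependent bound on expected error achieved by any algorithm is also achieved, up to that factor, by regularization.
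\item \emph{One ranking for all sample sizes.} Given the marginal, a classification problem of DS dimension $d$ with finitely many labels has a single enumeration with sample complexity $O((d+\log(1/\delta))/\epsilon)$ (Theorem~\ref{thm:enum}). This is a classical regularizer: it is deterministic, and it ignores the sample, the sample size and the test point. For finite classes and any metric loss, one ranking matches the optimal sample complexity of the given marginal along all dyadic sample sizes (Theorem~\ref{thm:allsizes}).
\end{enumerate}
We also show that deterministic regularizers fail in the agnostic transductive model, already for two hypotheses (Proposition~\ref{prop:agnostic}).

\paragraph{Techniques and broad connections.}
We replace vertex removal by a variational principle: choose the ranking whose total disagreement with a reference learner is smallest. A hypothesis that is served badly by this ranking could be moved to the front, lowering the total. The same device is familiar from median orders of tournaments \citep{HT00}.

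Two further ideas carry the main theorems. With infinitely many labels there is no total to minimize, and a limit of good rankings may have no first consistent hypothesis. We repair the limit with a sparse set of \emph{guards}, chosen so that they harm each hypothesis on at most two test points. With many sample sizes, a move that helps at one scale does harm at all the others. We therefore move a hypothesis only part of the way forward, to a position where its harm to smaller sample sizes decays geometrically.

\subsection{Related Work}

SRM over a structure that depends on the pooled training and test points goes back to Vapnik; see \citet{Vapnik98}. One-inclusion graphs were brought to learning by \citet{HLW94}. \citet{DS14} used them to obtain near-optimal multiclass learners and showed that proper learners can fail. The vertex-removal argument of \citet{ADDST24a} is implicit in their work. \citet{ADDST24b} asked whether a regularizer that sees only the test point suffices. It does not, either transductively \citep{JAD25} or in the PAC model \citep{Hou26}. For realizable regression, \citet{AHKKV23} characterized learnability using scaled one-inclusion graphs, with orientations that need not come from a ranking.

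The closest result for general losses is due to \citet{ADDST25}. For finite domains and label sets, a metric loss and a known marginal, they obtain near-optimal expected error from a \emph{randomized} learner, whose regularizer is defined on distributions over hypotheses. Section~\ref{sec:single} obtains deterministic rankings, high-probability guarantees and, for classification, infinite classes.

Learning by enumeration is due to \citet{Gold67}. Occam bounds \citep{BEHW87} and covers of the class under a known marginal \citep{BI91} give sample complexity $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ for VC classes. The factor $\log(1/\epsilon)$ has been removed by majority votes \citep{Hanneke16,Larsen23,ACSZ23,RZ26}, and \citet{Pabbaraju26} obtained the optimal multiclass bound. With a known marginal, any of these learners can be made proper by rounding its output into the class \citep{ADDST25}, but rounding does not produce a ranking. Without the marginal, some VC classes force the extra logarithm on every proper learner \citep{BHMZ20}. Our enumeration must therefore depend on the marginal.

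\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$ and $x_+=\max(x,0)$, and $[P]$ for the indicator of a statement $P$. For a tuple $v$, the tuple $v_{-i}$ omits its $i$th entry. An unlabeled dataset $S$ is a finite multiset of points, which we index in a fixed but arbitrary way as $(x_1,\ldots,x_n)$.

\subsection{Learning Theory}

A problem consists of a domain $\CX$, a label set $\CY$, a nonempty class $\CH\subseteq\CY^\CX$ and a loss $\ell:\CY\times\CY\to\R_{\ge0}$. All losses are symmetric and satisfy $\ell(y,y)=0$. Learners may be randomized and improper.

\begin{definition}
A loss is a \defn{$\kappa$-metric} if $\ell(y,y')\le\kappa\big(\ell(a,y)+\ell(a,y')\big)$ for all $a,y,y'\in\CY$.
\end{definition}

Metrics, including the 0-1 and absolute losses, have $\kappa=1$. For $p\ge1$, the loss $|y-y'|^p$ has $\kappa=2^{p-1}$.

For a distribution $D$ on $\CX$, let $D_h$ be the law of $(x,h(x))$ with $x\sim D$. The error of a predictor $g$ against the target $h$ is
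\[ \rho(g,h)=\E_{x\sim D}\ell(g(x),h(x)). \]
This inherits the $\kappa$-metric inequality. Let $m_D(\epsilon,\delta)$ be the least $m\ge1$ for which some learner, which may depend on $D$, has error at most $\epsilon$ with probability at least $1-\delta$ on $m$ examples from $D_h$, for every $h\in\CH$. When distributions are involved we make the customary assumption that hypotheses and learners are measurable. The transductive results need no such assumption.

\subsection{Transductive Error and Rankings}

In the \defn{transductive} model, a learner $A$ sees $S=(x_1,\ldots,x_n)$ and the labels given by some $h\in\CH$ to all points but one. It predicts a label $\hat y_i$ for the remaining point $x_i$. Its error and error rate, and the optimal error rate, are
\[ \LT_{S,h}(A)=\frac1n\sum_{i=1}^n\E\,\ell(\hat y_i,h(x_i)),\qquad
\epsilon_A(n)=\sup_{|S|=n,\ h\in\CH}\LT_{S,h}(A),\qquad
\epsilon_\CH(n)=\inf_A\epsilon_A(n). \]

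The \defn{one-inclusion graph} of $S$ has vertex set $V=\CH|_S\subseteq\CY^n$. It has one edge for each pair $(i,v_{-i})$ with $i\in[n]$ and $v\in V$, and this edge contains the vertices $u$ with $u_{-i}=v_{-i}$. Each vertex lies on $n$ edges. Two distinct vertices share at most one edge, and so two distinct edges share at most one vertex. The \defn{DS dimension} of $\CH$ is the largest $|S|$ for which there is a finite nonempty $U\subseteq\CH|_S$ that no edge meets in exactly one vertex. For two labels it is the VC dimension.

\begin{definition}\label{def:reg}
A \defn{ranking} of $\CH|_S$ is a total order in which every edge $e$ has a least vertex, denoted $\first(e)$. A \defn{transductive regularizer} $\prec$ assigns a ranking to each multiset $S$. Its induced learner, also denoted $\prec$, predicts $\first(e)_i$ when the test point is $x_i$ and the observed labels determine the edge $e$.
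\end{definition}

This is SRM in its constrained form: minimize complexity subject to fitting the data. Equivalently, it is an acyclic orientation of the one-inclusion graph. When $\CY$ is countable, each ranking embeds in the reals and is therefore given by a real-valued regularizer. For uncountable $\CY$ we work with the order itself.

\begin{remark}
The \emph{local unsupervised regularizers} of \citet{ADDST24a} are functions $\psi(h,S_{-i},x_i)$, and so may treat the test point specially. In the realizable case this freedom lets them imitate any deterministic learner $A$: score $h$ by the loss between $h(x_i)$ and the prediction of $A$ on $S_{-i}$ labeled by $h$. The regularizer constructed in that paper does not use this freedom, as its authors point out. Definition~\ref{def:reg} rules it out, so that one order must serve all $n$ test points.
\end{remark}

\section{Regularization Beyond Classification}\label{sec:trans}

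\subsection{Impossibility Results}

We begin with the limits of what can be proved. The triangle inequality is needed, and so is a factor of 2.

\begin{proposition}\label{prop:limits}
Fix $n\ge1$.
\begin{enumerate}
\item If $\ell$ is not a $\kappa$-metric, there is a class of two hypotheses for which every transductive regularizer has $\epsilon_\prec(n)>\kappa\,\epsilon_\CH(n)$.
\item For the 0-1 loss and $\CH=\{0,1\}^{[n]}$, every transductive regularizer has $\epsilon_\prec(n)=1\ge2\epsilon_\CH(n)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (1.), take $a,y,y'$ violating the inequality. Let $\CX=\{x,x'\}$, and let the two hypotheses agree at $x'$ and take the values $y,y'$ at $x$. Predicting $a$ when the label of $x$ is unknown gives $\epsilon_\CH(n)\le(\ell(a,y)+\ell(a,y'))/n$. If $S$ contains $x$ exactly once, the hypothesis ranked second incurs error $\ell(y,y')/n$. For (2.), take $S=[n]$. The last vertex is mispredicted at every point, while guessing at random has error $1/2$.
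\end{proof}

Realizability is needed as well. \citet{ADDST24a} observe that their deterministic construction does not seem to extend to the agnostic transductive model, in which labels are arbitrary. In fact no deterministic construction does, even with knowledge of the test point.

\begin{proposition}\label{prop:agnostic}
Let $\CH$ consist of the constant functions $0$ and $1$, under the 0-1 loss. Let $\psi(h,S_{-i},x_i)$ be any real-valued regularizer, and let $A$ minimize empirical risk plus $\psi$, breaking ties toward $0$. For every $S$ with $n\ge2$ points there is a labeling on which all $n$ leave-one-out predictions of $A$ are wrong. Its excess error is then at least $1/2$.
\end{proposition}
\begin{proof}
For $y\in\{0,1\}^n$ put $k_i=\sum_{j\ne i}y_j$. There are reals $t_i$, independent of $y$, such that $A$ predicts $1$ at $x_i$ exactly when $k_i>t_i$. Among the maximizers of $\sum_it_iy_i-\sum_{i<j}y_iy_j$, choose one with the most ones. Changing $y_i$ from $0$ to $1$ changes the objective by $t_i-k_i$. Hence $y_i=1$ exactly when $k_i\le t_i$, and every prediction is wrong. One of the two constants has error at most $1/2$.
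\end{proof}

\subsection{Finite Label Sets}

Fix $S$ and a learner $A$. If $e$ is an edge in direction $i$ and $v\in e$, define the \defn{cost}
\[ c(v,e)=\E\,\ell(A(e),v_i), \]
where $A(e)$ is the prediction of $A$ on the labels that determine $e$. For a $\kappa$-metric, any $u,v\in e$ satisfy $\ell(u_i,v_i)\le\kappa(c(u,e)+c(v,e))$. Consequently, for any ranking and $v=h|_S$,
\begin{equation}\label{eq:triangle}
\LT_{S,h}(A)=\frac1n\sum_{e\ni v}c(v,e),\qquad
\LT_{S,h}(\prec)\le\frac\kappa n\sum_{e\ni v}\big(c(\first(e),e)+c(v,e)\big).
\end{equation}

\begin{lemma}[Move to front]\label{lem:mtf}
Every finite hypergraph with nonempty edges and real costs $c(v,e)$ has a total order on its vertices such that, for every vertex $v$,
\[ \sum_{e\ni v}c(\first(e),e)\le\sum_{e\ni v}c(v,e). \]
\end{lemma}
\begin{proof}
Take an order minimizing $\sum_ec(\first(e),e)$. Moving $v$ to the front makes it first on the edges containing it and affects no other edge. This cannot lower the sum.
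\end{proof}

\begin{theorem}\label{thm:finite}
Let $\CY$ be finite and $\ell$ a $\kappa$-metric. For every class $\CH$ and learner $A$ there is a transductive regularizer with
\[ \LT_{S,h}(\prec)\le2\kappa\,\LT_{S,h}(A)\qquad\text{for all $S$ and all $h\in\CH$.} \]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:mtf} to each one-inclusion graph and substitute into \eqref{eq:triangle}.
\end{proof}

Present the training points to $A$ in random order and average this inequality over $S\sim D^{n+1}$. Whenever the expectations are defined, for instance when $\CX$ is countable, the expected error of $\prec$ on $n$ examples is at most $2\kappa$ times that of $A$. This holds for all $D$, $h$ and $n$ at once.

\subsection{Arbitrary Label Sets}

Realizable regression does not reduce to the finite case by rounding, since the low-order digits of a label can identify the target. Compactness alone is also insufficient. In a limit of finite rankings an infinite edge may have no least vertex, and good and bad predictions may alternate all the way down. We show that this defect can be repaired at the price of two predictions per hypothesis.

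\begin{theorem}\label{thm:general}
Let $\CX$, $\CY$ and $\CH$ be arbitrary, and let $\ell$ be a $\kappa$-metric. Fix $S$ of size $n$, a number $\eta>0$, and a learner $A$ whose costs on $S$ are at most $\Delta<\infty$. Then $\CH|_S$ has a ranking with
\[ \LT_{S,h}(\prec)\le2\kappa\Big(\LT_{S,h}(A)+\frac\Delta n+\eta\Big)\qquad\text{for all }h\in\CH. \]
\end{theorem}
\begin{proofsketch}
Appendix~\ref{app:general} contains the full proof. An infinite edge has a finite \emph{core} of unusually cheap vertices, and an infinite \emph{reserve} of vertices that are nearly as cheap as any outside the core. Closing under cores and reserves divides the edges into countable rounds. Within a round, compactness gives an order in which each edge either has its least vertex in its core or can afford a reserve vertex. For edges of the second kind we move reserve vertices, the guards, to the front one at a time. A guard may capture other edges, which may then need guards of their own. Since two edges share at most one vertex, each guard can avoid any finite set of other edges. This lets us ensure that no vertex other than a guard has more than two edges captured in its own round.
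\end{proofsketch}

\begin{corollary}\label{cor:minimax}
For every $\kappa$-metric and every class $\CH$, some transductive regularizer has $\epsilon_\prec(n)\le5\kappa\,\epsilon_\CH(n)$ for all $n$. If $\ell$ is a metric with values in $[0,1]$, then also $\epsilon_\prec(n)\le2\epsilon_\CH(n)+3/n$.

Consequently, transductive regularizers are optimal for all classes, up to a factor depending only on the loss, if and only if the loss is a $\kappa$-metric for some $\kappa$.
\end{corollary}
\begin{proof}
Fix $n$. If $\epsilon_\CH(n)=0$, the $\kappa$-metric inequality forces any two predictions on a common edge to be at loss zero, so any well-ordering works. The same choice works if $\epsilon_\CH(n)=\infty$. Otherwise put $\eta=\min(\epsilon_\CH(n)/6,\,1/(4n))$ and take $A$ with $\epsilon_A(n)\le\epsilon_\CH(n)+\eta$. Theorem~\ref{thm:general} with $\Delta=\min(n\epsilon_A(n),\sup\ell)$ gives both bounds. The converse is Proposition~\ref{prop:limits}.
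\end{proof}

\section{One Regularizer for All Sample Sizes}\label{sec:single}

We now let the unlabeled information be the marginal $D$, and ask for a single list of hypotheses. On a labeled sample $T$, the learner returns the first member of the list that is consistent with $T$, denoted $\first(T)$. When $D$ is uniform on a pool of unlabeled points, this asks for one ranking that serves every budget of labels.

\subsection{Finite Classes and General Losses}

\begin{theorem}\label{thm:allsizes}
Let $\CH$ be finite, $\ell$ a $\kappa$-metric and $D$ a distribution on $\CX$. There is an ordering of $\CH$ such that for all $\epsilon>0$, $\delta\in(0,1/4]$ and $h\in\CH$, and every power of two $N\ge180\,m_D(\epsilon,\delta)$,
\[ \Pr_{T\sim D_h^N}\big(\rho(\first(T),h)>2\kappa\epsilon\big)\le\delta. \]
The same bound holds when the sample size is uniform on $\{N,\ldots,2N-1\}$.
\end{theorem}
\begin{proofsketch}
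The full proof is in Appendices~\ref{app:exchange} and~\ref{app:allsizes}. At each sample size $2^k$ and each confidence level, use an optimal learner to flag the hypotheses that are far from its output. Choose the ordering that minimizes a weighted sum of the probabilities that a hypothesis, when it is the target, is both returned and flagged. The weight of scale $k$ is proportional to $2^{-k/4}$.

Suppose that under some target $h$, flagged hypotheses are returned too often at scale $k$. Move $h$ ahead of some of them, while leaving enough in front that one is still consistent with noticeable probability. On a sample $2^j$ times smaller, $h$ is then returned with probability of order $2^{-j}$. The harm at smaller scales is thus a convergent geometric series, and the weights make the harm at larger scales converge too. The gain at scale $k$ exceeds both.
\end{proofsketch}

\subsection{Optimal PAC Learning by Enumeration}

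For classification we can treat infinite classes and every sample size.

\begin{theorem}\label{thm:enum}
There is a universal constant $C$ with the following property. Let $\CY$ be finite, let $\CH\subseteq\CY^\CX$ have DS dimension $1\le d<\infty$, and use the 0-1 loss. For every distribution $D$ on $\CX$ there is a finite or infinite list $h_1,h_2,\ldots\in\CH$ such that, for all $h\in\CH$, all $\epsilon,\delta\in(0,1)$ and all
\[ n\ge C\cdot\frac{d+\ln(1/\delta)}{\epsilon}, \]
the first member of the list consistent with $T\sim D_h^n$ exists almost surely and has error at most $\epsilon$ with probability at least $1-\delta$.
\end{theorem}
\begin{proofsketch}
The full proof is in Appendix~\ref{app:enum}. We build the list in finite stages from nested nets of $\CH$. The weights in Theorem~\ref{thm:allsizes} tend to zero, so with those weights the improvements within a stage might never end. We instead flag a net point more leniently at scales finer than its own. This allows equal weights across scales, and each stage terminates. The separation of the nets makes the leniency harmless. The stages grow so quickly that only two of them matter at a given scale and confidence level. Finally, an output with error $a$ survives about $1/a$ further examples, which turns a bound on average over sample sizes into a bound for each one.
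\end{proofsketch}

The constant does not depend on $|\CY|$. For nontrivial VC classes the bound matches the lower bound of \citet{EHKV89}, which holds for a worst-case marginal even when that marginal is known.

\section{Conclusion}

In realizable learning, a deterministic preference order chosen from unlabeled data is optimal up to constants for every metric loss. For classification with finitely many labels and a known marginal, the order can be fixed once and for all.

Several questions remain. For uncountable label sets our rankings use the axiom of choice, and we do not know whether they can always be real-valued. We do not know whether Theorem~\ref{thm:enum} holds for infinite label sets, or whether Theorem~\ref{thm:allsizes} holds at every sample size. All of our results are existence theorems, and it would be valuable to identify optimal enumerations explicitly for natural classes.

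\subsection*{Appendix Organization}

Appendix~\ref{app:general} proves the theorem for arbitrary label sets. Appendix~\ref{app:exchange} proves an exchange lemma, which Appendices~\ref{app:allsizes} and~\ref{app:enum} use to prove the two theorems of Section~\ref{sec:single}.

\begin{appendices}
\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

By \eqref{eq:triangle}, it suffices to find a ranking of $V=\CH|_S$ such that every vertex $v$ satisfies
\begin{equation}\label{eq:goal}
\sum_{e\ni v}c(\first(e),e)\le\sum_{e\ni v}\big(c(v,e)+2\eta\big)+2\Delta.
\end{equation}

\paragraph{Step 1: Cores and reserves.}
For an infinite edge $e$, let
\[ t(e)=\inf\{t:\ c(v,e)\le t\text{ for infinitely many }v\in e\}\in[0,\Delta]. \]
Its \emph{core} $K(e)=\{v\in e:c(v,e)<t(e)-\eta\}$ is finite. Fix a countably infinite \emph{reserve} $R(e)\subseteq e$ of vertices with $c(v,e)\le t(e)+\eta$. For a finite edge put $K(e)=e$ and $R(e)=\emptyset$.

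\paragraph{Step 2: Rounds.}
Call $f$ a successor of $e$ if the edge $f$ meets $K(e)\cup R(e)$. Each edge has countably many successors. Index the edges by ordinals, and let $\rd(f)$ be the least index of an edge from which $f$ can be reached in zero or more successor steps. Each set $E_\alpha=\{e:\rd(e)=\alpha\}$ is countable, and $\rd(f)\le\rd(e)$ when $f$ is a successor of $e$.

Put $\rd(v)=\max_{f\ni v}\rd(f)$ and $V_\alpha=\{v:\rd(v)=\alpha\}$. Then
\begin{equation}\label{eq:rounds}
v\in e\ \Longrightarrow\ \rd(v)\ge\rd(e),\quad\text{with equality if }v\in K(e)\cup R(e).
\end{equation}
In Steps 3--5 we fix $\alpha$ and order $V_\alpha$. There, ``vertex'' means a member of $V_\alpha$, and ``edge'' means a member of $E_\alpha$ restricted to $V_\alpha$. By \eqref{eq:rounds}, each edge keeps its core and reserve.

\paragraph{Step 3: A preliminary order.}
We claim that there are a total order $<$ on $V_\alpha$ and values $\tau(e)\in K(e)\cup\{*\}$, with $*$ allowed only for infinite edges, such that:
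\begin{enumerate}
\item[(a)] if $\tau(e)\ne*$, then $\tau(e)$ is the $<$-least vertex of $e$; and
\item[(b)] every vertex $v$ has $\sum_{e\ni v}p(e)\le\sum_{e\ni v}c(v,e)$, where $p(e)=c(\tau(e),e)$ if $\tau(e)\ne*$ and $p(e)=t(e)-\eta$ otherwise.
\end{enumerate}
Encode the order by one bit for each pair of vertices. Each bit and each $\tau(e)$ ranges over a finite set. The order axioms, (a) and (b) are conjunctions of constraints that involve finitely many of these variables each. By Tychonoff's theorem it suffices to satisfy any finite set of the constraints.

Given such a set, take a finite $U\subseteq V_\alpha$ that contains every vertex involved, and that contains the core and at least one vertex of every edge involved. Apply Lemma~\ref{lem:mtf} to $U$ and the finitely many edges meeting it. For each edge involved, let $\tau(e)$ be its first vertex in $U$ if that vertex lies in $K(e)$, and let $\tau(e)=*$ otherwise. In the second case $e$ is infinite and its first vertex costs at least $t(e)-\eta$. So $p(e)$ is always at most the cost of the first vertex, and the constraints hold.

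\paragraph{Step 4: Guards.}
We appoint vertices as guards one at a time. At any moment, call an edge \emph{touched} if it contains a guard. Call it \emph{blocked} if it is touched or contains a vertex lying on two touched edges. While there are finitely many guards there are finitely many blocked edges, because two edges share at most one vertex and each vertex lies on at most $n$ edges.

Call an infinite edge $e$ \emph{served} if either it contains a guard $w$ with $c(w,e)\le t(e)+\eta$, or it is untouched and $\tau(e)\ne*$.

Visit the infinite edges in a sequence in which each occurs infinitely often. If the current edge $e$ is not served, appoint a new guard for it: a vertex of $R(e)$ that is not yet a guard and lies on no blocked edge other than $e$. Such a vertex exists, since $R(e)$ is infinite and each other edge contains at most one of its members.

When the sequence is complete, order $V_\alpha$ as follows. The guards come first, with later guards preceding earlier ones. The remaining vertices follow in the order $<$.

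A touched edge can receive another guard only when that guard is appointed for it, after which it stays served. So every edge contains at most two guards, and the least vertex of a touched edge is its latest guard. An edge that is never touched has $\tau(e)\ne*$, and its least vertex is $\tau(e)$. Thus $\first(e)$ always exists. Moreover,
\begin{equation}\label{eq:served}
c(\first(e),e)\le t(e)+\eta\qquad\text{for every infinite edge }e.
\end{equation}
For untouched edges this holds because $\tau(e)\in K(e)$. For a touched edge, either its earliest guard meets the bound and no other guard joins it, or a second guard is appointed from $R(e)$ at the next visit.

\paragraph{Step 5: Costs within a round.}
We show that each $v\in V_\alpha$ satisfies \eqref{eq:goal} with both sums restricted to $E_\alpha$.

Suppose that $v$ is a guard and $e\ni v$. Either $\first(e)=v$, or a later guard was appointed for $e$. In the second case $e$ was not served although it contained $v$, so $c(v,e)>t(e)+\eta\ge c(\first(e),e)$. The inequality therefore holds term by term.

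Suppose now that $v$ is not a guard. Call an edge \emph{captured} if its earliest guard was appointed for a different edge. Then $v$ lies on at most two captured edges. Indeed, each guard shares at most one edge with $v$, and once two edges of $v$ are touched all of its edges are blocked. On a captured edge, $c(\first(e),e)\le\Delta$.

Any other edge satisfies $c(\first(e),e)\le p(e)+2\eta$. If it is untouched, its cost is $p(e)$. If its earliest guard was appointed for it, then $\tau(e)=*$ and \eqref{eq:served} applies. Since $p(e)+2\eta\ge0$ for every edge, summing and using (b) gives the claim.

\paragraph{Step 6: Joining the rounds.}
Concatenate the ordered sets $V_\alpha$ in increasing order of $\alpha$. By \eqref{eq:rounds}, the least vertex of an edge $e\in E_\alpha$ is its least vertex in $V_\alpha$, so this is a ranking.

Let $v\in V_\alpha$. Step 5 accounts for the edges of $v$ in $E_\alpha$. Any other edge $e\ni v$ has $\rd(e)<\alpha$, so $v\notin K(e)$ by \eqref{eq:rounds}. Hence $e$ is infinite and $c(v,e)\ge t(e)-\eta$, and \eqref{eq:served} gives $c(\first(e),e)\le c(v,e)+2\eta$. This proves \eqref{eq:goal}. \qed

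\subsection{An Exchange Lemma}\label{app:exchange}

Fix $D$. Below, $k\ge0$ indexes sample sizes and $s\ge s_0$ indexes confidence levels, where $s_0\ge5$. All three are integers. Let $\sigma_k$ be the equal mixture of the point mass at $2^k$ and the uniform distribution on $\{2^k,\ldots,2^{k+1}-1\}$.

Suppose we are given \emph{flags} $b_{k,s}(g,T)\in[0,1]$ that depend only on $g$ and the first $2^k$ examples of $T$, and that satisfy
\[ \beta_{k,s}(g):=\E_{T\sim D_g^{2^k}}b_{k,s}(g,T)\le2^{-6s}. \]
Given a list of distinct hypotheses, define the \emph{load} of a member $g$ on any $h\in\CH$ as
\[ \lambda_{k,s}(g,h)=\E_{n\sim\sigma_k}\ \E_{T\sim D_h^n}\Big([\first(T)=g]\cdot b_{k,s}(g,T)\Big). \]
The load depends on the list only through the predecessors of $g$. It vanishes if $h$ precedes $g$. The integrand is nonzero only when $g$ and $h$ label the sampled points identically, so
\begin{equation}\label{eq:swap}
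\lambda_{k,s}(g,h)=\E_{n\sim\sigma_k}\ \E_{T\sim D_g^n}\Big([\first(T)=g]\cdot[h\text{ is consistent with }T]\cdot b_{k,s}(g,T)\Big)\le\beta_{k,s}(g).
\end{equation}

\begin{lemma}\label{lem:exchange}
Let a finite list consist of $P$ followed by $Q$, and suppose that $\sum_{g\in Q}\lambda_{k,s}(g,h)>3\cdot2^{-s}$ for some $h$, $k$ and $s$. Then $h$ can be inserted into $Q$, or moved within $Q$, so that:
\begin{enumerate}
\item no load $\lambda_{k',s'}(g,g)$ with $g\ne h$ increases;
\item $\sum_{g\in Q\setminus\{h\}}\lambda_{k,s}(g,g)$ decreases by at least $2^{-s}$; and
\item in the new list, $\lambda_{k-j,s'}(h,h)\le2^{-3s'}\,2^{-j/2}\sqrt{2s}$ for all $s'$ and all $1\le j\le k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G$ be the shortest initial segment of $Q$ with $\sum_{g\in G}\lambda_{k,s}(g,h)\ge2^{-s}$. By \eqref{eq:swap}, this sum is at most $2^{-s}+2^{-6s}$. Some later member thus has positive load on $h$, so $h\notin P\cup G$. Place $h$ immediately after $G$.

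Each $g\ne h$ keeps all of its predecessors, which gives (1.). A member $g\ne h$ of $Q\setminus G$ ceases to be returned exactly on those samples with which $h$ is consistent. By \eqref{eq:swap}, $\lambda_{k,s}(g,g)$ drops by the old value of $\lambda_{k,s}(g,h)$. Discounting the loads of $G$ and of $h$ itself, the total drop is at least $3\cdot2^{-s}-2^{-s}-2\cdot2^{-6s}\ge2^{-s}$. This gives (2.).

For (3.), let $q(n)$ be the probability that some member of $P\cup G$ is consistent with $T\sim D_h^n$. It is nonincreasing, and $q(2^k)\ge2^{-s}$ by the choice of $G$. Splitting a sample into $a$ independent blocks shows that $q(an)\le q(n)^a$. Hence for $n\le2^{k-j+1}$,
\[ 1-q(n)\le1-2^{-s2^{1-j}}\le s\,2^{1-j}. \]
In the new list, $h$ is returned with probability $1-q(n)$. So $\lambda_{k-j,s'}(h,h)$ is at most both $s2^{1-j}$ and $2^{-6s'}$, and therefore at most their geometric mean.
\end{proof}

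\subsection{Proof of Theorem~\ref{thm:allsizes}}\label{app:allsizes}

Take $s_0=5$. Say that flags $b_{k,s}$ have \emph{radius} $r$ if $b_{k,s}(g,T)+b_{k,s}(h,T)\ge1$ for all $T$ whenever $\rho(g,h)>r$. Let $r_{k,s}$ be the least number in the finite set $\{\rho(g,h):g,h\in\CH\}$ that is the radius of some flags with $\beta_{k,s}\le2^{-6s}$, and fix such flags. The largest number in the set qualifies, using the zero flags.

Choose the ordering of $\CH$ that minimizes
\[ \Phi=\sum_{k\ge0}\sum_{s\ge5}2^{-k/4}\,4^s\sum_{g\in\CH}\lambda_{k,s}(g,g). \]
The sum is finite by \eqref{eq:swap}. We claim that
\begin{equation}\label{eq:stable}
\sum_{g\in\CH}\lambda_{k,s}(g,h)\le3\cdot2^{-s}\qquad\text{for all }h,k,s.
\end{equation}
Otherwise, apply Lemma~\ref{lem:exchange} with $P$ empty. The terms of $\Phi$ with $g\ne h$ decrease by at least $2^{-k/4}2^s$ in total. We bound the new terms with $g=h$ using (3.) at scales below $k$ and \eqref{eq:swap} at the others. They sum to at most
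\[ 2^{-k/4}\sum_{s'\ge5}\Big(2^{-s'}\sqrt{2s}\sum_{j\ge1}2^{-j/4}+2^{-4s'}\sum_{j\ge0}2^{-j/4}\Big)\le2^{-k/4}\sqrt s, \]
since $\sum_{j\ge1}2^{-j/4}<6$ and $\sum_{s'\ge5}2^{-s'}=1/16$. Thus $\Phi$ decreases, a contradiction.

By \eqref{eq:stable} and the definition of radius, for $n\sim\sigma_k$ and $T\sim D_h^n$,
\begin{equation}\label{eq:fail}
\Pr\big(\rho(\first(T),h)>r_{k,s}\big)\le\E\big(b_{k,s}(\first(T),T)+b_{k,s}(h,T)\big)\le4\cdot2^{-s}.
\end{equation}

Now let $N=2^k\ge180\,m_D(\epsilon,\delta)$, and let $s$ be least with $8\cdot2^{-s}\le\delta$. Then $s\ge5$ and $2^s<16/\delta\le\delta^{-3}$. Run a learner attaining $m_D(\epsilon,\delta)$ independently on 180 disjoint blocks of the first $N$ examples. Let $b(g,T)$ be the probability, over its internal randomness, that at least half of the outputs have error more than $\epsilon$ against $g$.

If $\rho(g,h)>2\kappa\epsilon$, every output has error more than $\epsilon$ against $g$ or against $h$. So these flags have radius $2\kappa\epsilon$. By the Chernoff bound, their mean under $D_g$ is at most
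\[ (4\delta(1-\delta))^{90}\le\delta^{18}\le2^{-6s}. \]
Here we used that $4\delta^{4/5}(1-\delta)$ is increasing on $(0,1/4]$ and less than $1$ at $1/4$. It follows that $r_{k,s}\le2\kappa\epsilon$. Each component of $\sigma_k$ has weight $1/2$, so \eqref{eq:fail} bounds both failure probabilities in the theorem by $8\cdot2^{-s}\le\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:enum}}\label{app:enum}

We use one external result.

\begin{theorem}[\citealp{Pabbaraju26}, building on \citealp{ACSZ23}]\label{thm:pab}
A class of DS dimension $d$ has a learner $A$ such that, for every realizable distribution and all $\epsilon,\delta\in(0,1)$, given $n\ge9.64\,(d+\log(2/\delta))/\epsilon$ examples, $A$ has 0-1 error at most $\epsilon$ with probability at least $1-\delta$.
\end{theorem}

This learner is a majority vote of one-inclusion predictors and is deterministic. Let $A_k(T)$ be its output on the first $2^k$ examples of $T$. Then for all $g\in\CH$ and integers $u\ge d$,
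\begin{equation}\label{eq:tail}
\Pr_{T\sim D_g^{2^k}}\big(2^k\rho(A_k(T),g)>80u\big)\le2^{-6u}.
\end{equation}

\paragraph{Step 1: Nets and flags.}
The class is totally bounded under $\rho$, by the counting argument of \citet{BI91}. Indeed, suppose $A$ attains error $\epsilon$ with probability $3/4$ from $m$ examples, and take $M$ hypotheses pairwise more than $2\epsilon$ apart. On any $m$ unlabeled points, $A$ succeeds for at most $|\CY|^m$ of them. Hence $M\le\frac43|\CY|^m$.

Choose finite sets $\CN_0\subseteq\CN_1\subseteq\cdots$, where $\CN_j$ is a maximal subset of $\CH$ with pairwise distances at least $2^{-j}$. Every $h\in\CH$ is within $2^{-j}$ of $\CN_j$. For $g\in\bigcup_j\CN_j$, let $\lev(g)$ be the least $j$ with $g\in\CN_j$. Put $s_0=\max(d,12)$ and define
\[ b_{k,s}(g,T)=\Big[\,2^k\rho(A_k(T),g)>80\big(s+(k-\lev(g))_+\big)\Big]. \]
By \eqref{eq:tail},
\begin{equation}\label{eq:beta}
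\beta_{k,s}(g)\le2^{-6(s+(k-\lev(g))_+)}.
\end{equation}

\paragraph{Step 2: One stage.}
Let $P$ be a finite list of net points and $J\ge0$ an integer. We claim that $P$ can be followed by a finite list $Q$ of further net points, containing $\CN_J\setminus P$, such that
\begin{equation}\label{eq:stage}
\sum_{g\in Q}\lambda_{k,s}(g,h)\le3\cdot2^{-s}\qquad\text{for all $k$, $s$ and }h\in\CN_{k+s+1}.
\end{equation}
Start from any ordering $Q$ of $\CN_J\setminus P$, and let $\Phi=\sum_{k,s}4^s\sum_{g\in Q}\lambda_{k,s}(g,g)$. This is finite by \eqref{eq:beta}. While \eqref{eq:stage} fails for some $h,k,s$, apply Lemma~\ref{lem:exchange}.

The terms with $g\ne h$ decrease by at least $2^s$. Since $\lev(h)\le k+s+1$, we have $\sum_{k'\ge k}2^{-6(k'-\lev(h))_+}\le s+3$. So the new terms with $g=h$ sum to at most
\[ \sum_{s'\ge s_0}\Big(2^{-s'}\sqrt{2s}\sum_{j\ge1}2^{-j/2}+2^{-4s'}(s+3)\Big)\le s. \]
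Each application lowers $\Phi$ by at least $1$, and $\Phi\ge0$. The process therefore stops.

\paragraph{Step 3: The list.}
Let $P_0$ be empty and $J_0=0$. Given $P_i$ and $J_i$, obtain $Q_{i+1}$ from Step 2, and let $P_{i+1}$ be $P_i$ followed by $Q_{i+1}$. Choose $J_{i+1}>J_i$ with $J_{i+1}\ge\lev(g)+|P_{i+1}|$ for all $g\in P_{i+1}$. Our list is the union of the $P_i$.

The list contains every $\CN_j$. So the probability that no member is consistent with $T\sim D_h^n$ is at most $n2^{-j}$ for every $j$, and hence is zero.

Fix $k$, $s$ and $h\in\CN_{k+s+1}$. Let $i\ge1$ be least with $J_i\ge k+s+1$. Then $h\in P_{i+1}$, so members after $P_{i+1}$ put no load on $h$. Each of $Q_i$ and $Q_{i+1}$ contributes at most $3\cdot2^{-s}$. For $g\in P_{i-1}$ we have $k+s\ge J_{i-1}\ge\lev(g)+|P_{i-1}|$, so \eqref{eq:beta} gives $\beta_{k,s}(g)\le2^{-s-|P_{i-1}|}$. Thus $P_{i-1}$ contributes at most $2^{-s}$, and over the whole list
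\begin{equation}\label{eq:seven}
\sum_g\lambda_{k,s}(g,h)\le7\cdot2^{-s}.
\end{equation}

\paragraph{Step 4: From loads to errors.}
Keep $h\in\CN_{k+s+1}$, and draw $n\sim\sigma_k$ and $T\sim D_h^n$. For a net point $g$, write $u(g)=2^k\rho(g,h)$ and $j(g)=(k-\lev(g))_+$. By \eqref{eq:seven} and \eqref{eq:tail}, with probability at least $1-8\cdot2^{-s}$ the output $g=\first(T)$ is unflagged and $2^k\rho(A_k(T),h)\le80s$. In that case $u(g)\le80(2s+j(g))$. So either $u(g)\le240s$, or $g$ belongs to the nonrandom set
\[ B=\big\{g\in\textstyle\bigcup_j\CN_j:\ 240s<u(g)\le80(2s+j(g))\big\}. \]

Every $g\in B$ has $j(g)>s\ge12$, and hence $u(g)<240\,j(g)<2^{j(g)-1}$. By the separation of the nets, distinct $g,g'\in B$ satisfy
\[ u(g)+u(g')\ge2^k\rho(g,g')\ge2^{\min(j(g),j(g'))}. \]
In particular the values $j(g)$ are distinct on $B$, and $B$ is finite. Sort $B$ by $u$. For $i\ge2$, two of its first $i$ members have $j\ge s+i-1$, so its $i$th member has $u\ge2^{s+i-2}$.

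A fixed $g$ is consistent with $T$ with probability at most $e^{-u(g)}$. The probability that some member of $B$ is consistent is therefore at most
\[ e^{-240s}+\sum_{i\ge2}\exp(-2^{s+i-2})\le2^{-s}. \]
So $u(\first(T))\le240s$ with probability at least $1-9\cdot2^{-s}$.

Now let $h\in\CH$ be arbitrary. It is within $2^{-(k+s+1)}$ of some $h'\in\CN_{k+s+1}$, and the two label the sample identically except with probability $2^{-s}$. Let $Z_n$ be the error of the output on the first $n$ examples of an infinite sample from $D_h$. We have shown that $\Pr(Z_n>241s\,2^{-k})\le10\cdot2^{-s}$ when $n\sim\sigma_k$. Passing to the uniform component of $\sigma_k$,
\begin{equation}\label{eq:window}
\sum_{n=N}^{2N-1}\Pr\big(Z_n>241s/N\big)\le20N\,2^{-s}\qquad\text{for all powers of two $N$ and all }s\ge s_0.
\end{equation}

\paragraph{Step 5: Every sample size.}
Fix $n$, and let $N$ be the power of two with $N\le n<2N$. Let $a>0$ be such that $s=\lfloor Na/241\rfloor\ge s_0$. Applying \eqref{eq:window} at $N$ and at $2N$ gives
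\[ \sum_{n'=N}^{4N-1}\Pr(Z_{n'}>a)\le60N\,2^{-s}. \]
The output changes only when it mislabels a new example. So, conditionally on $a<Z_n\le2a$, we have $Z_{n+j}=Z_n$ with probability at least $1/2$ for each integer $0\le j\le1/(4a)$. There are at least $1/(4a)$ such integers, and each has $n+j<4N$. Hence
\[ \Pr(a<Z_n\le2a)\le8a\cdot60N\,2^{-s}\le960\,Na\;2^{-Na/241}. \]
If $N\epsilon\ge241s_0$, we may sum this over $a=\epsilon,2\epsilon,4\epsilon,\ldots$ to obtain $\Pr(Z_n>\epsilon)\le C_1e^{-c_1n\epsilon}$ for universal constants $C_1,c_1>0$. Since $s_0\le12d$ and $N>n/2$, the condition on $N\epsilon$ holds and the bound is at most $\delta$ whenever $n\ge C(d+\ln(1/\delta))/\epsilon$, for a large enough universal $C$. \qed

\end{appendices}
\end{document}
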